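# The Sample Size at Which Linear SVM-Based Feature Selection Finds the Markov Blanket

Claude

*Autonomous unpublished manuscript*

**Abstract**

A main reason to select features by the weights of a linear Support Vector Machine (SVM) is that the weights can reveal a variable that is useful only together with others. The standard example is a spouse of the target in a Bayesian Network. In this paper we ask how many examples this takes when $d$ irrelevant Gaussian variables are present. For a single SVM the answer is about $d^{2k/(2k+1)}$, where in generic binary networks $k$ is the least number of colliders between the variable and the target. A spouse that is independent of the target therefore needs about $d^{2/3}$ examples, although correlation tests find it with $O(\log d)$. We prove that Recursive Feature Elimination does not lower the exponent $2/3$, whether it removes one variable or a fixed fraction per round. However, its dynamics become unstable once fewer than about 45% of the variables remain, and a schedule that exploits this lowers the exponent to $1/2$.

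## 1. Introduction

Feature selection looks for a small set of variables that predicts a target $Y$ as well as the full set does. A common method trains a linear SVM and discards the variables with the smallest weights. Recursive Feature Elimination (RFE) repeats this step, retraining after each cut (Guyon et al., 2002). Such methods are preferred to univariate filters because a variable that is useless alone may be indispensable in combination (Guyon & Elisseeff, 2003).

Hardin, Tsamardinos and Aliferis (2004) call a set of variables *irrelevant* if it is independent of the target and the other variables taken together. They prove that irrelevant variables get zero weight in the sample limit, and they bound these weights for finite samples. They also give examples in which the limiting weights fail to match the Markov Blanket of $Y$.

Suppose now that the limiting weights are correct. To be selected from a finite sample, a member of the Markov Blanket must still outrank a large number of irrelevant variables. This raises two questions: *(a) how many examples does an SVM need to rank such a variable above $d$ irrelevant ones*, and *(b) does the recursion in RFE reduce that number?* The consistency theory of Dasgupta et al. (2019) treats a risk-based variant of RFE in fixed or slowly growing dimension. The screening theory of Fan and Lv (2008) assumes that important variables are correlated with the target.

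In this paper we answer (a) with a sharp threshold, and we show that the answer to (b) depends on the elimination schedule. To our knowledge these thresholds are new, both for the SVM and for RFE.

## 2. Preliminaries: SVMs with Many Irrelevant Variables

In this section we fix the model and express the SVM weights in a convenient form.

The pair $(\mathbf X^R,Y)$ has a fixed distribution, with $Y\in\{-1,1\}$ non-constant. The vector $\mathbf X^R$ has $r$ non-constant sub-Gaussian (for instance, bounded) coordinates. The irrelevant vector $\mathbf X^I$ is standard Gaussian in $\mathbf R^d$ and independent of $(\mathbf X^R,Y)$. We observe $m$ independent examples and let $d\to\infty$, with
$$d^{\epsilon}\le m\le d^{1-\epsilon}$$
for a fixed $\epsilon>0$. We write $L=\log d$. "With high probability" means with probability tending to 1.

**P.1. The SVM.** Given a set $S$ of variables, the hard-margin SVM minimizes $|\mathbf w|^2$ over $\mathbf w\in\mathbf R^S$ and $b\in\mathbf R$, subject to $y_k(\mathbf w\cdot\mathbf x_k+b)\ge1$ for all examples. The soft-margin SVM minimizes $|\mathbf w|^2+\frac{C_0}{m}\sum_k[1-y_k(\mathbf w\cdot\mathbf x_k+b)]_+$ for a fixed $C_0>0$. All our results hold for both.

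**P.2. RFE.** Start with all variables. Train the SVM, keep a prescribed number of variables with the largest absolute weights, and repeat. The prescribed numbers form the *schedule*. Ties are broken by index.

**P.3. The interpolation problem.** Let $H\subset\mathbf R^m$ be the space of vectors whose entries sum to zero. Let $x_i\in H$ $(i\in R)$ and $z_j\in H$ $(j\in I)$ be the centered columns of the data. Let $u$ be the centered label vector, scaled to length 1. Let $K_S$ be the sum of $cc^T$ over the columns $c$ of the variables in $S$. Define
$$a(S):=\arg\min\{a^TK_Sa:\ a\in H,\ \langle a,u\rangle=1\}.$$
Equivalently, $K_S\,a(S)$ is a multiple of $u$. The *score* of a variable with column $c$ is $\langle a(S),c\rangle$.

In high dimension every example tends to be a support vector (Muthukumar et al., 2021; Hsu et al., 2021). We need this for the data-dependent sets that RFE visits.

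**Lemma 1.** *Fix $\delta>0$ and a schedule, and run RFE with scores in place of weights. With high probability, for every visited set $S$ with $|S\cap I|\ge\delta d$ and $|a(S)-u|\le1/L$, the SVM weights on $S$ are a common positive multiple of the scores.*

Let $\Sigma=\operatorname{Cov}(\mathbf X^R)$ and $\mu=\operatorname{Cov}(\mathbf X^R,Y)/\sqrt{\operatorname{Var}Y}$. The *depth* of $X^i$ is the least $k\ge0$ with $(\Sigma^k\mu)_i\neq0$, and is $\infty$ if there is no such $k$. Thus depth zero means that $X^i$ is correlated with $Y$.

Put $\xi_i:=\langle u,x_i\rangle-\sqrt m\,\mu_i$. By the central limit theorem $\xi_i=O_P(1)$. If $\mu_i=0$, then $\xi_i$ converges in law to $\sigma_ig$, where $g$ is standard normal and
$$\sigma_i^2=E[(X^i-EX^i)^2(Y-EY)^2]/\operatorname{Var}Y>0.$$
In particular, $\sigma_i=1$ for a standardized variable that is independent of $Y$.

Finally, for $0<q\le1$ define $\tau(q)$ by $\Pr(|g|\ge\tau(q))=q$. With $\varphi$ the normal density, let
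$$s(q):=E\big[g^2\,\big|\,|g|\ge\tau(q)\big]-1=2\tau(q)\varphi(\tau(q))/q.$$

## 3. Treatment of Relevant Variables by a Single SVM

In this section we show that the depth of a variable determines the sample size at which an SVM notices it.

**Theorem 1.** *Train the SVM on all variables. With high probability its weights are proportional to the scores, and:*

*(a) The vector of irrelevant scores is a standard Gaussian vector in $\mathbf R^d$ times a scalar $1+o_P(1)$.*

*(b) If $X^i$ has depth $k<\infty$, its score is*
$$\xi_i+(-1)^k(\Sigma^k\mu)_i\,\frac{m^{k+1/2}}{d^k}\,(1+o_P(1))+o_P(1).$$
*If its depth is infinite, its score is $\xi_i+o_P(1)$.*

The largest of $d$ independent copies of $|g|$ is $(1+o_P(1))\sqrt{2L}$. Hence we obtain:

**Corollary 1.** *Let $X^i$ have depth $1\le k<\infty$, fix $\delta>0$, and put*
$$m_k:=\left(\frac{2\,d^{2k}\log d}{(\Sigma^k\mu)_i^2}\right)^{1/(2k+1)}.$$
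*The probability that $X^i$ outranks every irrelevant variable tends to 1 if $m\ge(1+\delta)m_k$, and to 0 if $m\le(1-\delta)m_k$. If $m=o(d^{2k/(2k+1)})$ and $\sigma_i=1$, the fraction of irrelevant variables ranked above $X^i$ is asymptotically uniform on $[0,1]$.*

The exponents $2/3,\,4/5,\,6/7,\dots$ do not depend on the importance of the variable in the sample limit. For example, let $Y$, $X^2$ and $U$ be independent and uniform on $\{-1,1\}$, $[-1,1]$ and $[-\frac12,\frac12]$. For a large constant $M$, let
$$X^1=Y+MX^2+U.$$
The closest points of the two class supports are $\pm(1,-M)/(2+2M^2)$, so the limiting hard-margin weights are $(2,-2M)$. Thus $X^2$ has the largest limiting weight. Without it no classifier has error below $\frac12-\frac1{2M}$. Yet $\mu=(1,0)$ and $(\Sigma\mu)_2=M/3$, so $X^2$ has depth one.

## 4. Treatment of Relevant Variables by RFE

In this section we show that the two usual schedules do not improve on the exponent $2/3$, and that a third schedule does. The difficulty is that every fit after the first uses variables chosen with the same data.

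We begin with elimination one variable at a time.

**Theorem 2.** *Let $\mu_i=0$ and $m=o(d^{2/3}/\log^2d)$, and let RFE remove one variable per round. For every fixed $\delta\in(0,1)$,*
$$\limsup_{d\to\infty}\ \Pr\big(X^i\text{ is present when }\lfloor\delta d\rfloor\text{ irrelevant variables remain}\big)\le\Pr\big(\sigma_i|g|\ge\tau(\delta)\big).$$

For $\sigma_i=1$ the right side equals $\delta$, which is the survival probability of an irrelevant variable. For any $\sigma_i$, the probability that $X^i$ is among the last $o(d)$ variables tends to zero.

Next we consider larger cuts. Fix $\delta>0$. Suppose cut $t$ keeps $n_t=\lfloor\pi_td\rfloor$ variables, where
$$1-\delta\ge\pi_1>\dots>\pi_T\ge\delta,\qquad \pi_t-\pi_{t+1}\ge L^{-2}.$$
The schedule may depend on $d$. Let $S_t$ be the set left after $t$ cuts, and let $a_t=a(S_t)$ and $s_t=s(\pi_t)$. Define
$$\beta_0=A_0=1,\qquad \beta_t=\frac1{\pi_t}-s_t\beta_{t-1},\qquad A_t=1+s_tA_{t-1}.\tag{1}$$

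**Theorem 3.** *Suppose $A_t\le d^{-\gamma}\sqrt{d/m}$ for all $t\le T$, with $\gamma>0$ fixed. With high probability the SVM weights are proportional to the scores in every round. Moreover, uniformly in $t\le T$:*

*(a) All surviving irrelevant variables $j$ have scores within $o_P(1)$ of $\langle u,z_j\rangle$, and cut $t$ is made at absolute score $\tau(\pi_t)+o_P(1)$.*

*(b) If $\mu_i\ne0$, then $\langle a_t,x_i\rangle=(\mu_i+o_P(1))\sqrt m$.*

*(c) If $\mu_i=0$, then*
$$\langle a_t,x_i\rangle=\xi_i-\big(\beta_t(\Sigma\mu)_i+o_P(A_t)\big)\frac{m^{3/2}}d+o_P(1).$$

Taking $\pi_t=\pi^t$ gives:

**Corollary 2.** *Let every cut keep a fixed fraction $\pi$ of the variables, and fix $T$. If $\mu_i=0$ and $m=o(d^{2/3})$, the probability that $X^i$ survives $T$ cuts tends to $\Pr(\sigma_i|g|\ge\tau(\pi^T))$. If $X^i$ has depth one, $m/d^{2/3}\to\infty$, and $\beta_0,\dots,\beta_{T-1}$ are nonzero, this probability tends to 1.*

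The recursion (1) has a simple interpretation. The irrelevant columns that survive cut $t$ have excess variance $s_t$ in the direction $a_{t-1}$ that selected them. The next fit tilts away from that direction, so the deviation $a_{t-1}-u$ is multiplied by $-s_t$.

We have $s(\pi)>1$ exactly when $\pi<\pi^*\approx0.452$. Below this level the deviation alternates in sign and grows, and the part of it that favors a depth-one variable grows with it. Many small cuts can therefore amplify a signal that a single SVM does not show.

**Theorem 4.** *Fix $\pi$ with $s(\pi)>1$, and let $d^{1/2+\epsilon}\le m\le d^{2/3}$. Let $T$ be the largest integer with $s(\pi)^T\le d^{-\epsilon/4}\sqrt{d/m}$. Run RFE with $\pi_t=\pi-(t-1)/L^2$ for $1\le t\le T$, and then make a final cut to $\lceil L\rceil$ variables.*

*(a) There is a constant $p_0>0$ such that, for large $d$, each variable of depth at most one is selected with probability at least $p_0$.*

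*(b) Split the sample into $\lceil L\rceil$ equal parts, and run this procedure on each part with $\epsilon/2$ in place of $\epsilon$. With high probability, the variables selected at least twice include every variable of depth at most one and no variable of $I$.*

The exponent $1/2$ is optimal among the schedules covered by Theorem 3. Indeed, $|\beta_t|\le A_t/\delta$, and $m\le\sqrt d$ gives $A_tm^{3/2}/d\le d^{-\gamma}$, so the score in part (c) stays at $\xi_i+o_P(1)$.

## 5. Depth, Markov Blankets, and Other Selection Methods

Depth has a graphical meaning. A *collider* on a path in a Bayesian Network is an interior node at which both adjacent edges of the path point inward.

**Proposition 1.** *Suppose $(\mathbf X^R,Y)$ factorizes according to a Bayesian Network. Let $c_i$ be the least number of colliders on a path between $X^i$ and $Y$. Then the depth of $X^i$ is at least $c_i$. If all variables of the network are binary, equality holds for almost every choice of the conditional probability tables.*

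In a faithful distribution the Markov Blanket of $Y$ consists of its parents, its children and its spouses, that is, the other parents of its children. These are exactly the strongly relevant variables of Kohavi and John (1997); see Tsamardinos and Aliferis (2003). Parents and children have $c_i=0$. A spouse has $c_i=1$ unless some collider-free path joins it to $Y$. So in a generic binary network, the spouses that are independent of $Y$ are the members of the blanket that need about $d^{2/3}$ examples.

This cost comes from the method. To see this, keep the variables whose absolute sample covariance with $Y$ exceeds a small constant, and then add those whose absolute sample covariance with a kept variable does. By Bernstein's inequality and a union bound, $O(\log d)$ examples suffice for this rule to keep every variable of depth at most one and none from $I$.

Theorem 1 also bears on regression. Wang and Leng (2016, Theorem 2 and Corollary 1 of the arXiv version) consider the minimum-norm least-squares interpolator. For a well-conditioned Gaussian design, they state that it ranks all variables with nonzero coefficients first, whether or not these are correlated with the response. For fixed coefficients and Gaussian noise, their condition on the dimension is $\log d=o(m/\log m)$.

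Our computation of the scores uses neither binary labels nor, for mean-zero variables, centering. It therefore applies to that estimator. Take standard normal $X^1,X^2$ with correlation $1/2$, and let $Y=2X^1-X^2$ plus independent Gaussian noise. Then $X^2$ has depth one, and for $m=\lfloor\sqrt d\rfloor$ its rank is asymptotically uniform. Their statement therefore needs an additional hypothesis.

## 6. Conclusions and Open Problems

We determined how many examples a linear SVM needs before it uses the joint information that distinguishes it from a univariate filter. With fewer than about $d^{2/3}$ examples, a standardized spouse that is independent of the target fares no better than an irrelevant variable. This holds for a single SVM and for both usual forms of RFE. The schedule of RFE, which is normally chosen for speed, can change the exponent.

Several of our ingredients are known. Kobak et al. (2020) showed that added noise variables act as a ridge penalty, which is the mechanism behind Theorem 1. Expanding ridge weights in powers of the covariance is standard; for the least-squares SVM see arXiv:2612.11257. The convex function in the proof of Theorem 2 is the squared dual $k$-support norm (Argyriou et al., 2012) of the scores. The conditioning arguments for Theorem 3 are in the spirit of Bolthausen (2014), and the genericity argument for Proposition 1 follows Meek (1995). Elesedy et al. (2020) study iterative pruning of linear models under conditions on the design, such as incoherence.

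Three questions remain open. First, for elimination one variable at a time we prove only a lower bound, and for fixed fractions we follow only a fixed number of rounds. We do not know whether $d^{2/3+o(1)}$ examples keep a spouse to the end under these schedules. Second, we do not know whether a schedule outside Theorem 3 can go below the exponent $1/2$. Third, our proofs use the rotation invariance of the irrelevant variables, and other distributions would need a different argument. We also note that $p_0$ in Theorem 4 may be very small, so that theorem concerns exponents and is not a practical recommendation.

## A. Proofs

The constants $C,c>0$ may change from line to line. They depend only on the law of $(\mathbf X^R,Y)$ and on fixed parameters such as $\epsilon,\delta,\gamma$. The notation $\tilde O$ hides a fixed power of $L$, and $d$ is large.

The *relevant data* are the samples of $(\mathbf X^R,Y)$. Given them, the $z_j$ are independent standard Gaussian vectors in $H$. With high probability $|x_i|^2\le Cm$ and $|\xi_i|\le L$ for all $i\in R$, and we assume this throughout. Let $V$ be the span of $u$ and the $x_i$.

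We use three standard facts.

**(F1)** For $N\ge n$, the singular values of an $N\times n$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

**(F2)** Let $\Pr_d$ be the empirical measure of $d$ independent points with law $\Pr$, and let $\eta=pL/d$. For a class of sets of VC dimension $O(p)$, except with probability $d^{-10}$, every set $B$ in the class satisfies $|\Pr_d(B)-\Pr(B)|\le C(\sqrt{\eta\Pr(B)}+\eta)$ (Boucheron et al., 2005, Theorem 5.1).

**(F3)** If $v$ is spherically symmetric in a $p$-dimensional space and $e$ is fixed, then $|\langle v,e\rangle|\le C|v||e|\sqrt{L/p}$, except with probability $d^{-20}$.

For $a\ne0$, let $\operatorname{Top}(a,n)$ be a set of $n$ indices $j\in I$ with the largest values of $|\langle a,z_j\rangle|$. Let $\theta(a,n)$ be the $n$th largest of these values, and define $q(a,n)$ by $\theta(a,n)=|a|\,\tau(q(a,n))$. Since $\tau'=-1/(2\varphi(\tau))$, we have $-C\le\tau'\le-1$ on any fixed interval $[\delta,1]$.

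**Lemma 2.** *Let $z_1,\dots,z_d$ be independent standard Gaussian vectors in $\mathbf R^p$, where $2\le p\le m$. Put $\eta=pL/d$ and fix $\delta>0$. The following hold with probability $1-O(d^{-10})$.*

*(i) $\|K_I-d\,\mathrm{Id}\|\le Cd\sqrt\eta$, and $\|K_U\|\le C(p+|U|L)$ for all $U\subseteq I$.*

*(ii) For all $|a|,|a'|\ge1$ and all $n,n'$, with $\Delta=|a-a'|+|n-n'|/d$,*
$$q(a,n)=\frac nd+O(\sqrt\eta),\qquad q(a,n)-q(a',n')=\frac{n-n'}d+O(\sqrt{\eta\Delta}+\eta),$$
$$|\operatorname{Top}(a,n)\,\triangle\,\operatorname{Top}(a',n')|\le Cd(\Delta+\eta).$$

*(iii) $K_U\succeq cd\,\mathrm{Id}$ whenever $|U|\ge\delta d$.*

*(iv) Write $z_j=(g_j,h_j)\in\mathbf R\times\mathbf R^{p-1}$, and let $\Psi(v,n)$ be the sum of $g_jh_j$ over $\operatorname{Top}((1,v),n)$. For all $|v|,|v'|\le1$ and $n,n'\ge\delta d$ with $|n-n'|\le r$,*
$$\Psi(v,n)-\Psi(v',n')=n\,s(n/d)\,(v-v')+O\Big(dL^2\big[(|v|+|v'|)|v-v'|+\sqrt{\eta|v-v'|}+\eta\big]\Big).$$

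*Proof.* Part (i) follows from (F1) and a union bound over the at most $d^{k}$ sets of each size $k$.

For (ii), let $\mathcal T(a,q)=\{z:|\langle a,z\rangle|\ge\tau(q)|a|\}$, a set of probability $q$. On each circle about the origin in the plane of $a$ and $a'$, the sets $\mathcal T(a,q)$ and $\mathcal T(a',q)$ are pairs of arcs that differ by a rotation through the angle between $a$ and $a'$. Hence
$$\Pr\big(\mathcal T(a,q)\,\triangle\,\mathcal T(a',q')\big)\le|q-q'|+C|a-a'|.$$
Take $q=q(a,n)$ and $q'=q(a',n')$, and call the two sets $\mathcal T$ and $\mathcal T'$. Almost surely no affine hyperplane contains more than $p$ of the points, so $\mathcal T$ contains between $n$ and $n+2p$ of them. Applying (F2) to $\mathcal T$ gives the first estimate. Applying it to $\mathcal T\setminus\mathcal T'$ and $\mathcal T'\setminus\mathcal T$ gives
$$q-q'=(n-n')/d+O\big(\sqrt{\eta(|q-q'|+\Delta)}+\eta\big).$$
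This forces $|q-q'|=O(\Delta+\eta)$, and the other two estimates follow.

By (ii), $\theta(a,\lceil(1-\delta/2)d\rceil)\ge c|a|$ for all $a$. So $U$ contains at least $\delta d/2$ indices with $|\langle a,z_j\rangle|\ge c|a|$, which proves (iii).

For (iv), put $a=(1,v)$ and $a'=(1,v')$. By (i), summing over the points in $\mathcal T$ instead of $\operatorname{Top}(a,n)$ changes $\Psi$ by $O(pL)$. Rotation invariance gives $E[zz^T\mathbf 1_{\mathcal T(a,q)}]=q\,\mathrm{Id}+qs(q)\,aa^T/|a|^2$, so
$$E[gh\,\mathbf 1_{\mathcal T(a,q)}]=qs(q)\,\frac v{1+|v|^2}.$$
The function $qs(q)$ has derivative $\tau(q)^2-1$, which is bounded on $[\delta/2,1]$. By (ii), $d$ times the difference of the two expectations therefore has the form claimed in (iv).

It remains to bound the deviation from these expectations in the direction of an arbitrary unit vector $e$. Clip $g\langle h,e\rangle$ to $[-L^2,L^2]$. The clipped function equals
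$$\int_0^{L^2}\big(\mathbf 1\{g\langle h,e\rangle>y\}-\mathbf 1\{g\langle h,e\rangle<-y\}\big)\,dy.$$
The sets $(\mathcal T\setminus\mathcal T')\cap\{\pm g\langle h,e\rangle>y\}$ are Boolean combinations of five half-spaces in the variables $(z,gh)$. They form a class of VC dimension $O(p)$, and each has probability $O(|v-v'|+\eta)$. The same holds with $\mathcal T$ and $\mathcal T'$ exchanged. So (F2) bounds the deviation of the clipped sum by $CdL^2(\sqrt{\eta|v-v'|}+\eta)$.

Clipping changes the expectation by $O(e^{-cL^2})$. Let $U$ be the set of clipped indices. We may assume $\max_j|g_j|\le C\sqrt L$, so $\langle h_j,e\rangle^2\ge cL^3$ on $U$. Then (i) gives $c|U|L^3\le C(p+|U|L)$, so $|U|L\le p$. Clipping thus changes the sum by at most $\|K_U\|\le Cp$. □

We use Lemma 2 in $H$, with $p=m-1$, unless stated otherwise. Let $S$ and $S'$ each contain a fixed fraction of $I$. Then
$$|a(S)|\le C,\qquad |a(S')-a(S)|\le\frac Cd\,\big|(K_S-K_{S'})\,a(S)\big|.\tag{2}$$
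The first bound holds because $cd|a(S)|^2\le u^TK_Su\le Cd$. For the second, $D=a(S')-a(S)$ is orthogonal to $u$, so $D^TK_{S'}D=D^T(K_S-K_{S'})a(S)$.

**Proof of Lemma 1.** A unit vector of $V$ is the centered sample of a linear form in $(\mathbf X^R,Y)$. Its coefficient vector may be taken orthogonal to the kernel of the covariance matrix, and it then has norm $O(m^{-1/2})$ by the law of large numbers. All samples of $(\mathbf X^R,Y)$ have norm $O(\sqrt L)$ with high probability. Hence every unit vector of $V$ has entries $O(\sqrt{L/m})$.

Apply to all $z_j$ an orthogonal map of $H$ that fixes $V$ pointwise. This preserves their law, all scores and the elimination order, and it rotates each $a(S)$. So in each round the component of $a(S)$ orthogonal to $V$ is spherically symmetric. By (F3) and a union bound over rounds, all entries of $a(S)-u$ are $O(|a(S)-u|\sqrt{L/m})$.

The entries of $u$ have order $m^{-1/2}$ and the signs of the labels. So the same is true of $a=a(S)$ when $|a-u|\le1/L$.

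Write $K_Sa=\lambda u$, where $\lambda=a^TK_Sa\ge cd$. Let $\kappa$ be the length of the centered label vector divided by $\lambda$, and let $\mathbf w$ be $\kappa$ times the vector of scores. The centered outputs of $\mathbf w$ are $\kappa K_Sa$, which equals the centered label vector. So $\mathbf w\cdot\mathbf x_k+b=y_k$ for all $k$, for a suitable $b$.

Moreover, $\mathbf w=\sum_k\alpha_ky_k\mathbf x_k$, where $\alpha_k=\kappa y_ka_k>0$ and $\sum_k\alpha_ky_k=0$. These are the optimality conditions of the hard-margin SVM. Since $\alpha_k=O(1/d)\le C_0/(2m)$, the soft-margin conditions hold as well. □

In the next three proofs we run the algorithm with scores and show that $|a(S)-u|\le d^{-c}$ for every set considered. By Lemma 1 and induction over the rounds, this run coincides with the run that uses SVM weights.

**Proof of Theorem 1.** Let $X$ be the matrix with columns $x_i$, let $Z$ be the matrix with columns $z_j$, and put $W=ZZ^T$. Let $\bar a=(W+XX^T)^{-1}u$, so that $a=\bar a/\langle u,\bar a\rangle$. Lemma 2(i) gives $|a-u|\le d^{-c}$.

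Multiplying $Z$ on the right by an orthogonal matrix preserves its law and leaves $a$ unchanged. So $Z^Ta$ is spherically symmetric. Its squared norm is $a^TWa=d(1+o_P(1))$, which proves (a).

For (b), the identity $\bar a=W^{-1}u-W^{-1}XX^T\bar a$ gives
$$X^T\bar a=(\mathrm{Id}+X^TW^{-1}X)^{-1}X^TW^{-1}u.$$
The compression of $W^{-1}$ to $V$ is the inverse of a standard Wishart matrix on $V$ with $d-(m-1)+\dim V$ degrees of freedom (Muirhead, 1982, Theorem 3.2.11). As $\dim V\le r+1$, it equals $(\mathrm{Id}+O_P(d^{-1/2}))/(d-m)$.

Also $X^TX=m\Sigma+O_P(\sqrt m)$ and $X^Tu=\sqrt m\,\mu+\xi$. With $\rho=m/(d-m)$ we obtain
$$(d-m)X^T\bar a=\sqrt m\,(\mathrm{Id}+\rho\Sigma)^{-1}\mu+\xi+o_P(1).$$
The same identity for $\bar a$ gives $(d-m)\langle u,\bar a\rangle=1+o_P(1)$. Expanding $(\mathrm{Id}+\rho\Sigma)^{-1}=\sum_k(-\rho)^k\Sigma^k$ completes the proof. □

**Proof of Theorem 2.** We compare RFE with a convex problem that ignores the relevant columns. Fix $\delta'\in(\delta,1)$, and let $n$ range over $\lfloor\delta d\rfloor,\dots,d$.

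In this proof, $S_n$ denotes the last visited set with $n$ irrelevant variables. Put $a_n=a(S_n)$ and $\Phi_n=a_n^TK_{S_n}a_n$. The variable removed from $S_n$ is irrelevant; let $\theta_n$ be its absolute score. Let $\ell_n$ be the number of previously removed $j\in I$ with $|\langle a_n,z_j\rangle|\ge\theta_n$. Then
$$\theta_n=\theta(a_n,n+\ell_n)\le C.$$

Define
$$F_n(a):=\sum_{l\le n}\theta(a,l)^2=\max_{J\subseteq I,\,|J|=n}a^TK_Ja.$$
This function is strictly convex. Let $a_n^*$ minimize it on $\langle a,u\rangle=1$, and put
$$D_n=|a_n-a_n^*|,\qquad \theta_n^*=\theta(a_n^*,n),\qquad\Gamma_n=F_n(a_n^*)-\Phi_n.$$

*Step 1: $a_n^*$ is close to $u$.* We have $F_n(a)=a^TK_Ia-\sum_{l>n}\theta(a,l)^2$. By Lemma 2(i)–(iii), this equals $d|a|^2(\kappa_n+O(\sqrt\eta))$, where $\kappa_n\ge c$ does not depend on $a$. Since $F_n(a^*_n)\le F_n(u)$ and $|a_n^*|^2=1+|a_n^*-u|^2$, we get $|a_n^*-u|\le C\eta^{1/4}$.

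*Step 2: two bounds on $D_n$.* Let $J=\operatorname{Top}(a_n,n)$. It differs from $S_n\cap I$ in at most $2\ell_n$ indices. The vector $D=a_n^*-a_n$ satisfies $D^TK_{S_n}a_n=0$. Hence
$$0\ge F_n(a_n^*)-F_n(a_n)\ge2D^T(K_J-K_{S_n})a_n+D^TK_JD.$$
By Lemma 2(i) and (iii),
$$D_n\le C(m+\ell_nL)/d.\tag{3}$$
Also $\Phi_n+D^TK_{S_n}D=a_n^{*T}K_{S_n}a_n^*\le F_n(a_n^*)+Cm$. Therefore
$$cdD_n^2\le\Gamma_n+Cm.\tag{4}$$

*Step 3: the increments of $\Gamma_n$.* Clearly $\Gamma_d\le0$, and
$$F_{n-1}(a_{n-1}^*)\le F_{n-1}(a_n^*)=F_n(a_n^*)-\theta_n^{*2}.$$
Removing a column $z$ lowers the minimum in P.3 by at most $\langle a',z\rangle^2$, where $a'$ is the new minimizer. By (2), this is at most $\theta_n^2+Cm/d$ for the column removed from $S_n$, and at most $Cm$ for a relevant column. Hence
$$\Gamma_{n-1}-\Gamma_n\le\theta_n^2-\theta_n^{*2}+Cm/d+b_n,\qquad b_n\ge0,\quad\sum_nb_n\le Cm.\tag{5}$$

*Step 4: a large $\ell_n$ makes $\Gamma_n$ decrease.* Suppose $D_n\le\eta^{1/4}$. By (3), $\Delta=D_n+\ell_n/d$ is at most $C(\eta+L\ell_n/d)$. Lemma 2(ii) and the AM–GM inequality give
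$$q(a_n,n+\ell_n)-q(a_n^*,n)\ge\frac{3\ell_n}{4d}-CL\eta.$$
By Step 1 and (3),
$$\big||a_n|-|a_n^*|\big|\le\big||a_n-u|^2-|a_n^*-u|^2\big|\le C\eta^{1/4}D_n=o(\ell_n/d+\eta).$$
Since $\theta=|a|\tau(q)$ and $-C\le\tau'\le-1$, it follows that
$$\theta_n-\theta_n^*\le-\frac{\ell_n}{2d}+CL\eta.$$
The sum $\theta_n+\theta_n^*$ lies in $[0,C]$, and it is at least $c$ when $n\le\delta'd$. Therefore
$$\theta_n^2-\theta_n^{*2}\le CL\eta-c\,\frac{\ell_n}d\,\mathbf 1\{n\le\delta'd\}.\tag{6}$$

*Step 5: conclusion.* We use downward induction on $n$. If $D_l\le\eta^{1/4}$ for all $l>n$, then (5) and (6) give $\Gamma_n\le CdL\eta$. Then (4) gives $D_n^2\le CL\eta\le\eta^{1/2}$. So (6) holds for all $n$, and $|a_n-u|\le d^{-c}$. By (2), a bound of the same form holds for the intermediate sets from which a relevant variable is removed.

Now sum (5) and (6) over $n>\delta d$. By (4), $\Gamma_{\lfloor\delta d\rfloor}\ge-Cm$, so
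$$\sum_{\delta d<n\le\delta'd}\ell_n\le Cd^2L\eta.$$
Some $n$ in this range therefore has $\ell_n\le CmL^2$. For this $n$ we have $\theta_n\ge\tau(\delta')-o(1)$, and (3) gives $D_n\le CmL^3/d$.

Given the relevant data, each $a_n^*-u$ is spherically symmetric in $H\cap u^\perp$. By (F3) and Step 1, $\langle a_n^*-u,x_i\rangle=o(1)$ simultaneously for all $n$. So for the chosen $n$,
$$\langle a_n,x_i\rangle=\xi_i+o(1)+O(m^{3/2}L^3/d)=\xi_i+o(1).$$
If $X^i$ survives this round, then $|\xi_i|\ge\tau(\delta')-o(1)$. Let $d\to\infty$, and then let $\delta'\downarrow\delta$. □

**Proof of Theorem 3.** Let $\Pi$ be the orthogonal projection onto $H_0=H\cap u^\perp$. Write $z_j=g_ju+h_j$ and $a_t=u+v_t$, with $h_j,v_t\in H_0$. Put $I_t=S_t\cap I$, $\pi_0=1$ and $n_0=d$. The condition $\Pi K_{S_t}a_t=0$ reads
$$M_tv_t=-\Psi_t-f_t,\tag{7}$$
where
$$M_t=\Pi K_{S_t}\Pi,\qquad\Psi_t=\sum_{j\in I_t}g_jh_j,\qquad f_t=\sum_{i\in S_t\cap R}\langle u,x_i\rangle\Pi x_i=O(m).$$
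We also run the same schedule on the irrelevant columns alone, with the same labels. The quantities of this second run are marked by $\circ$.

For $t<T$ let
$$O_t=\{j\in I:\ |g_j|>\tau((\pi_t+\pi_{t+1})/2)\}.$$
The $h_j$ are independent of the $g_j$. So (F1) shows that, with high probability,
$$\big\|\Pi K_J-|J|\,\Pi\big\|\le C\sqrt{md}\quad\text{for every }J=O_t\text{ and every }J=\operatorname{Top}(u,n_t).\tag{8}$$

We have $T\le L^2$ and $c\le s_t\le C$. Hence, for nonnegative numbers $\alpha_t$,
$$\alpha_0\le B\ \text{ and }\ \alpha_t\le(s_t+O(L^{-2}))\,\alpha_{t-1}+B\quad\Longrightarrow\quad \alpha_t\le CA_tB.\tag{9}$$

Steps 1–3 prove by induction on $t$ that, in both runs,
$$|v_t|\le d^{-\gamma/2},\qquad\max_{j\in I_t}|\langle v_t,z_j\rangle|\le d^{-\gamma/3},\qquad O_t\subseteq I_t\ \ (\text{if }t<T).\tag{10}$$
The additional exceptional events have probability $O(d^{-10})$ in each round.

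*Step 1: the cut.* Let $t\ge1$ and assume (10) for $t-1$. Lemma 2(ii) gives $\theta(u,n)=\tau(\pi_t)+O(\sqrt\eta)$ for $|n-n_t|\le r+1$. For these $n$ we thus have $\operatorname{Top}(u,n)\subseteq O_{t-1}\subseteq I_{t-1}$. The scores in $I_{t-1}$ are within $d^{-\gamma/3}$ of the $g_j$, so cut $t$ is made at level $\tau(\pi_t)+O(d^{-c})$.

The levels that define $O_{t-1}$ and $O_t$ are at distance at least $1/(2L^2)$ from $\tau(\pi_t)$. Hence
$$O_t\subseteq I_t\subseteq O_{t-1}.$$

A variable removed earlier can reach the level of the cut only if it lies in $U=\{j:|\langle v_{t-1},z_j\rangle|\ge1/(4L^2)\}$. Lemma 2(i) gives $|U|/(16L^4)\le Cd^{-\gamma}(m+|U|L)$, so $|U|\le m$. Therefore
$$|I_t\,\triangle\,\operatorname{Top}(a_{t-1},|I_t|)|\le2m,\qquad\Psi_t=\Psi(v_{t-1},|I_t|)+O(mL).\tag{11}$$

*Step 2: the size of $v_t$.* By (8), (11) and Lemma 2(i)–(ii),
$$\|\Pi K_{I_t}-n_t\Pi\|\le d^{1-c},\qquad\|M_t-n_t\Pi\|\le d^{1-c}.\tag{12}$$
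For $t=0$ these bounds follow from (8) alone, and (7) gives $|v_0|\le C\sqrt{m/d}$. For $t\ge1$, apply Lemma 2(iv) with $v'=0$, and use $|\Psi(0,n_t)|\le C\sqrt{md}$ from (8). Then (7) gives
$$|v_t|\le(s_t+d^{-c})|v_{t-1}|+\tilde O(\sqrt{m/d}).$$
By (9), $|v_t|=\tilde O(A_t\sqrt{m/d})\le d^{-\gamma/2}$.

*Step 3: the scores of the survivors.* Let $E_t=\operatorname{span}(u,a_0,\dots,a_t)$ and $E_{-1}=\operatorname{span}(u)$. Let $e_{-1}=u,e_0,e_1,\dots$ be the corresponding Gram–Schmidt vectors, with $e_t=0$ if $E_t=E_{t-1}$.

Fix a possible value $J$ of $I_t$, and let $Z_J$ be the matrix of its columns. Condition on the relevant data, on the columns outside $J$, and on $K_J$. Then $Z_J^T=\Omega K_J^{1/2}$, where $\Omega:H\to\mathbf R^J$ is a uniformly random isometry.

Consider the modified run in which the variables of $J$ are exempt from the first $t$ cuts. This run is determined by the conditioning. The event $I_t=J$ occurs exactly when the modified run ends with irrelevant set $J$ and, at each cut, every $j\in J$ outranks the variables removed. In that case the modified and original runs agree. So the event depends on $\Omega$ only through the restriction of $Z_J^T$ to the space $E_{t-1}$ of the modified run.

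Condition on this restriction too, and decompose
$$Z_J^Te_t=Z_J^Te'+\zeta,\qquad e'\in E_{t-1},\quad\zeta\perp Z_J^TE_{t-1}.$$
The vector $\zeta$ is spherically symmetric in a space of dimension at least $cd$. By (F3), its entries are $O(|\zeta|\sqrt{L/d})$ except with conditional probability $d^{-10}$. The events $I_t=J$ are disjoint, so the same probability bound holds for the random set $J=I_t$.

Now $|\zeta|^2\le\|K_I\|\le Cd$. By (12), $K_Je_t=n_te_t+O(d^{1-c})$. Since $e'^TK_Je'=e'^TK_Je_t$ and $e'\perp e_t$, Lemma 2(iii) gives $|e'|\le d^{-c}$. So the numbers $B_t=\max_{j\in I_t}|\langle e_t,z_j\rangle|$ satisfy
$$B_t\le C\sqrt L+d^{-c}\sum_{l=-1}^{t-1}B_l,\qquad B_{-1}=\max_j|g_j|\le C\sqrt L.$$
Hence $B_t\le2C\sqrt L$. It follows that $|\langle v_t,z_j\rangle|=\tilde O(|v_t|)$ for all $j\in I_t$.

This completes the induction and proves (a). Part (b) follows from $|\langle v_t,x_i\rangle|=o(\sqrt m)$.

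*Step 4: the distance between the two runs.* Let $D_t=v_t-v_t^\circ$ and $D_{-1}=0$. Subtracting the two versions of (7) gives
$$M_tD_t=-(\Psi_t-\Psi_t^\circ)-f_t-(M_t-M_t^\circ)v_t^\circ.\tag{13}$$
Here $\Psi_0=\Psi_0^\circ$. By (11) and Lemma 2(i)–(ii),
$$\|M_t-M_t^\circ\|=\tilde O(m+d|D_{t-1}|).$$
By (11), Lemma 2(iv) and the AM–GM inequality, for $t\ge1$,
$$\Psi_t-\Psi_t^\circ=n_ts_tD_{t-1}+O(d|D_{t-1}|/L^2)+\tilde O(m).$$
So (9), (12) and (13) give
$$|D_t|=\tilde O(A_tm/d).\tag{14}$$

The error $\tilde O(m)$ above is larger than the term $f_t$ that we want to follow. We next show that the error is much smaller in the few directions that matter.

*Step 5: a low-dimensional coupling.* Let $\Pi_V$ be the orthogonal projection onto $V\cap H_0=\operatorname{span}(\Pi x_i:i\in R)$. We claim that, for $t\ge1$,
$$\Pi_V(\Psi_t-\Psi_t^\circ)=n_ts_t\,\Pi_VD_{t-1}+O\big(d^{-c}(m+d|D_{t-1}|)\big).\tag{15}$$

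Put $O=O_{t-1}$. Let $\mathcal F$ be generated by the relevant data, all $g_j$, the $h_j$ with $j\notin O$, and $K_O$. Exempt the variables of $O$ from the first $t-1$ cuts in both runs. This gives $\mathcal F$-measurable vectors $v$ and $v^\circ$; set them to zero if $O$ is too large to be exempted. By (10), they equal $v_{t-1}$ and $v_{t-1}^\circ$ on the event under consideration.

Choose an $\mathcal F$-measurable subspace $E\subseteq H_0$ of dimension $r+2$ that contains $v$, $v^\circ$ and all $\Pi x_i$. Identify it with $\mathbf R^{r+2}$, and let $\Pi_E$ be the projection onto it. Let $\Lambda$ be the matrix with rows $\Pi_Eh_j$ for $j\in O$, and let $\mathbf g=(g_j)_{j\in O}$.

Given $\mathcal F$, the law of $\Lambda$ is invariant under the orthogonal maps of $\mathbf R^O$ that fix $\mathbf g$. Thus
$$\Lambda=\mathbf g\,b^T+\Omega Q,$$
where the vector $b$ and the positive definite matrix $Q$ are $\mathcal F$-measurable, and $\Omega$ is a uniformly random orthonormal frame in $\mathbf g^\perp$.

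A standard Gaussian matrix has a decomposition of the same form, with factors $(b',Q')$ independent of the frame. Draw such a pair independently and put $G=\mathbf g\,b'^T+\Omega Q'$. Add independent Gaussian rows $G_j$ for $j\notin O$. Then the $(g_j,G_j)$, $j\in I$, are independent standard Gaussian vectors in $\mathbf R^{r+3}$.

By (8) and (F1), $b$ and $b'$ are $O(d^{-c})$, while $Q$ and $Q'$ both equal $\sqrt{|O|}\,(\mathrm{Id}+O(d^{-c}))$. Eliminating $\Omega$ gives a matrix $N$ and a vector $b''$ with
$$\Pi_Eh_j=NG_j+g_jb''\quad(j\in O),\qquad\|N-\mathrm{Id}\|+|b''|=O(d^{-c}).$$
So for $j\in O$,
$$g_j+\langle v,h_j\rangle=(1+\langle v,b''\rangle)\,(g_j+\langle\tilde v,G_j\rangle),\qquad\tilde v:=\frac{N^Tv}{1+\langle v,b''\rangle}.$$

Since $I_t\subseteq O\subseteq I_{t-1}$, the set $I_t$ consists of the indices in $O$ with the largest values of $|g_j+\langle\tilde v,G_j\rangle|$. No index outside $O$ can compete, because $\max_j|\langle\tilde v,G_j\rangle|=\tilde O(d^{-\gamma/2})$. Hence $I_t=\operatorname{Top}((1,\tilde v),|I_t|)$ for the vectors $(g_j,G_j)$. The same holds in the second run, and
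$$\tilde v-\tilde v^\circ=D_{t-1}+O(d^{-c}|D_{t-1}|).$$

Let $\chi_j=\mathbf 1\{j\in I_t\}-\mathbf 1\{j\in I_t^\circ\}$. Lemma 2 is uniform in $v$ and $v'$, so we may apply it to $\tilde v$ and $\tilde v^\circ$, now with $p=r+3$. It gives
$$\sum_j\chi_jg_jG_j=n_ts_tD_{t-1}+\tilde O\big(d^{1-c}|D_{t-1}|+\sqrt{d|D_{t-1}|}+1\big),$$
$$\sum_j|\chi_j|\,g_j^2=\tilde O(d|D_{t-1}|+1).$$
Finally,
$$\Pi_E(\Psi_t-\Psi_t^\circ)=N\sum_j\chi_jg_jG_j+b''\sum_j\chi_jg_j^2.$$
Since $\sqrt{d|D_{t-1}|}\le(m+d|D_{t-1}|)/\sqrt m$ and $m\ge d^\epsilon$, this proves (15).

*Step 6: conclusion.* By (a) and (b), no variable with $\mu_l\ne0$ is removed. Hence $f_t=f+\tilde O(\sqrt m)$, where $f=\sqrt m\sum_{l\in R}\mu_l\Pi x_l$. Projecting (13) and using (12), (14) and (15) gives
$$\Pi_VD_t=-s_t\,\Pi_VD_{t-1}-\frac f{\pi_td}+O(d^{-c}A_tm/d),$$
where the first term is absent for $t=0$. We have $s_tA_{t-1}\le A_t$. So induction with (1) gives
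$$\Pi_VD_t=-\beta_tf/d+O\big((t+1)\,d^{-c}A_tm/d\big).$$

Now let $\mu_i=0$. Then $\langle f,x_i\rangle=m^{3/2}((\Sigma\mu)_i+o_P(1))$, and
$$\langle a_t,x_i\rangle=\xi_i+\langle v_t^\circ,x_i\rangle+\langle\Pi_VD_t,x_i\rangle.$$
Given the relevant data, $v_t^\circ$ is spherically symmetric in $H_0$. By (F3) and (10), the middle term is $o(1)$ for all $t$. This proves (c). □

**Proof of Theorem 4.** Put $\bar s=s(\pi)$. We have $T=O(L)$ and $s_t=\bar s+O(t/L^2)$. So $s_1\cdots s_t$ and $A_t$ both have order $\bar s^{\,t}$, and Theorem 3 applies with $\gamma=\epsilon/5$. The first $T$ cuts are made at level $\tau(\pi)+o_P(1)$. In the last fit all surviving irrelevant scores are $O(\sqrt L)$. Variables of depth zero are therefore selected with high probability.

Let
$$\beta^*=\frac1{\pi(1+\bar s)}=\frac1{E[g^2;\ |g|\ge\tau(\pi)]}>1.$$
By (1), $\beta_t-\beta^*=-s_t(\beta_{t-1}-\beta^*)+O(t/L^2)$. Dividing by $(-1)^ts_1\cdots s_t$ and summing gives
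$$\beta_t-\beta^*=(-1)^ts_1\cdots s_t\,\big(1-\beta^*+O(L^{-2})\big).$$

Let $X^i$ have depth one. Put $\lambda_t=\beta_t(\Sigma\mu)_im^{3/2}/d$, and define $\lambda^*$ in the same way from $\beta^*$. Since $m\le d^{2/3}$, $\lambda^*$ is bounded. The distance $|\lambda_t-\lambda^*|$ has order $A_tm^{3/2}/d$, and it grows in each round by a factor of at least $(1+\bar s)/2>1$. By Theorem 3(c), the score of $X^i$ after $t$ cuts is
$$\xi_i-\lambda_t+o_P(1+|\lambda_t|).$$

We must check that this oscillating score can avoid the range that is cut. Because of the geometric growth, for large $B$ the interval $[B/2,3B]$ contains at most $C$ of the $\lambda_t$, with $C$ independent of $B$ and $d$. So for a large fixed $B$, the interval $[B,2B]$ contains a unit interval at distance at least $\tau(\pi)+1$ from every $\lambda_t$.

The distribution function of $\xi_i$ converges uniformly to that of $\sigma_ig$. Hence $\xi_i$ lies in this unit interval with probability bounded away from zero. On that event,
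$$|\xi_i-\lambda_t|\ge\max\big(\tau(\pi)+1,\ |\lambda_t|-2B\big)\quad\text{for all }t.$$
Apart from an event of vanishing probability, $X^i$ then survives all $T$ cuts. Its last score has order
$$\bar s^{\,T}\,m^{3/2}/d\asymp d^{-\epsilon/4}\,m/\sqrt d\ge d^{3\epsilon/4}.$$
So it outranks every irrelevant variable and survives the final cut, as $r\le L$. This proves (a).

In (b) the runs are independent. By (a), each variable of depth at most one is selected at least twice with high probability. By symmetry, a given irrelevant variable is selected in a given run with probability at most $\lceil L\rceil/d$. The probability that some irrelevant variable is selected twice is therefore at most $\lceil L\rceil^4/d$. □

**Proof of Proposition 1.** We have
$$\sqrt{\operatorname{Var}Y}\,(\Sigma^k\mu)_i=\sum_{i_1,\dots,i_k\in R}\operatorname{Cov}(X^i,X^{i_1})\cdots\operatorname{Cov}(X^{i_k},Y).\tag{16}$$
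By d-separation, two distinct variables with nonzero covariance are joined by a collider-free path. So a nonzero term gives a walk from $X^i$ to $Y$ with at most $k$ colliders.

Erasing a loop from a walk does not increase its number of colliders. Indeed, if the erasure creates a collider, then the original walk entered the loop along an edge and left it against an edge, so it had a collider in between. Hence $c_i\le k$.

Now let the variables be binary, and let $k=c_i<\infty$. The right side of (16) is a polynomial in the entries of the tables. It suffices to show that this polynomial is not identically zero.

Code each variable as low or high. Let each root be a fair coin. Let each other node be a new fair coin with probability $1/2$, and otherwise a copy of a uniformly chosen parent. The covariance of two nodes is then a positive multiple of the probability that they trace back to the same coin. It is nonnegative, and it is positive when a collider-free path joins the nodes.

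So all terms of (16) are nonnegative. The term in which $i_1,\dots,i_k$ are the colliders of an optimal path is positive. □
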